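# Order-Optimal Cost–Water Tradeoffs for Geographic Load Balancing under a Single Water Cap

Claude

*Autonomous unpublished manuscript*

**Abstract**—A data center operator with a yearly water cap must ration water without knowing future prices, weather or demand. Islam et al. showed that, over $K$ slots of arbitrary input, their algorithm WATCH costs $O(KT/V)$ more than the $T$-slot lookahead optimum and exceeds the cap by $O(\sqrt{K(T+V)})$. Even with $V$ tuned to $T$, the larger bound has order $K^{2/3}T^{1/3}$. We give an algorithm, CASCADE, for which both quantities are $O(\sqrt{KT\ln(e+T)})$, simultaneously for every $T$ whose lookahead problems are feasible. It assumes one cap, a known horizon, and convex cost and water functions with known bounds. It needs no Slater condition, null action or bound on the marginal value of water. For each known $T\ge2$, we also determine the entire cost–water tradeoff up to absolute constant factors. Our lower bounds show that the logarithm in the simultaneous guarantee is necessary, and that this guarantee is impossible with two caps.

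**Index Terms**—Data center, Geographic load balancing, Online optimization, Lookahead benchmark, Water footprint.

## 1 Introduction

Water scarcity gives data center operators a reason to cap their yearly consumption. An operator with several sites can save water by moving work between them, usually at some cost in electricity or delay. Whether a saving is worth that cost depends on conditions later in the year.

Islam, Ren, Quan, Shakir and Vasilakos [1] address this problem without statistical assumptions. They split $K$ slots into frames of length $T$ and compare with a planner who sees each frame in advance and meets its budget. We call the additional total cost the *cost gap*, and the amount by which the cap is overrun the *water excess*.

**Limitations of the existing research.** The two bounds in [1] balance at $K^{2/3}T^{1/3}$, and only for the $T$ used in tuning. Recent work on budget pacing obtains square-root rates [4], [5]. It assumes a null action and a bounded ratio of reward to consumption, and it is tuned to the benchmark. In a data center, requests cannot be dropped, so some slots may force overspending. A tiny difference in water intensity may also come with a large difference in price.

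**Proposed approach.** We run $O(\log K)$ water prices that move at different speeds, each backed by its own stock of water. A slower price gains influence only by earning savings relative to the next faster one. For one cap, known $K$, and convex functions with values in $[0,1]$, we prove three results.

**(1)** One algorithm has cost gap and water excess $O(\sqrt{KT\ln(e+T)})$ for all feasible $T$ at once. The logarithm cannot be removed.

**(2)** For a known feasible $T\ge2$, water excess $B>0$ and cost gap $R>0$ can be guaranteed if and only if, up to absolute constant factors,
$$\max\{B,R\}\ \ge\ \min\left\{K,\ \sqrt{KT\ln\Big(e+\frac{KT}{\min\{B,R\}^2}\Big)}\right\}.$$
In particular, either quantity can be held constant while the other is $O(\sqrt{KT\ln K})$.

**(3)** If every slot's budget can be met and the allowed excess is below a small constant times $\sqrt{KT}$, then knowing $T\ge2$ improves the worst-case gap by at most a constant factor.

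## 2 Background

• **Water accounting.** In [1], a decision specifies the routing of requests and the number of active servers at each site. Its cost combines electricity and delay. Its water use is each site's energy use multiplied by a time-varying intensity, which covers both cooling and electricity generation.

• **WATCH.** WATCH applies the drift-plus-penalty method [2]. It keeps a deficit queue, which is updated by adding the water used, subtracting the slot's reference budget, and truncating at zero. In each slot it minimizes $V$ times the cost plus the queue length times the water use. For bounded cost and water, Theorem 1 of [1] gives cost gap $O(KT/V)$ and water excess $O(\sqrt{K(T+V)})$.

## 3 Water-Aware Workload Management

### 3.1 General approach

We retain the per-slot problem of WATCH: minimize cost plus priced water. We solve it at several prices and implement a weighted average of the solutions. The prices and weights move slowly, which lets us compare them with a planner who shifts water within frames.

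### 3.2 Model

The horizon $K$ is known. At the start of slot $t\in\{0,\dots,K-1\}$, the operator observes

- a nonempty compact convex decision set $\mathcal X_t$;
- continuous convex cost and water functions $g_t,w_t:\mathcal X_t\to[0,1]$;
- a reference budget $z_t\in[0,1]$.

It then chooses $x_t\in\mathcal X_t$. The cap is $Z=\sum_tz_t$, and the input sequence is arbitrary. This covers the convex formulation of [1] after cost and water are divided by known upper bounds. Section 5.1 treats nonconvex decisions.

### 3.3 Problem formulation

For $K=HT$, let $I_h=\{hT,\dots,(h+1)T-1\}$, $0\le h<H$. Call $T$ *admissible* if some decisions $x_t^*\in\mathcal X_t$ satisfy
$$\sum_{t\in I_h}w_t(x_t^*)\le\sum_{t\in I_h}z_t\qquad\text{for every }h.$$
Let $\mathrm{OPT}_T$ be the least total cost of such decisions. This is the benchmark $T\sum_hG_h^*$ of [1]. Our objectives are
$$\mathrm{Gap}_T=\sum_tg_t(x_t)-\mathrm{OPT}_T,\qquad \mathrm{Exc}=\sum_tw_t(x_t)-Z.$$

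Some deficit may be unavoidable. With $\underline w_t=\min_{\mathcal X_t}w_t$, define
$$q_0=0,\qquad q_{t+1}=[q_t+\underline w_t-z_t]^+,\qquad Q_t=\max_{s\le t}q_s,\qquad Q=Q_K.$$
Thus $Q$ is the largest sum of $\underline w_t-z_t$ over a possibly empty interval, and $Q=0$ exactly when $T=1$ is admissible. Moreover,
$$Q\le T\quad\text{for every admissible }T.\tag{1}$$
Indeed, a whole frame contributes at most $0$ to such a sum. Any $k$ slots of one frame contribute at most $\min\{k,T-k\}\le T/2$, and an interval contains at most two partial frames.

Our bounds use the function
$$\Lambda_\varepsilon(x)=\sqrt{Kx\ln(e+Kx/\varepsilon^2)},$$
written $\Lambda$ when $\varepsilon$ is fixed. It is increasing in $x$, while $\Lambda(x)/x$ is decreasing.

### 3.4 CASCADE

**Main challenge.** Competing with long frames requires a slow price, and a slow price requires a large water reserve. Building that reserve is too expensive when the benchmark has short frames. The price must also be allowed to grow without bound.

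**Solution.** The algorithm takes a tolerance $\varepsilon>0$ and an integer $\tau\ge0$. Choosing $\tau=0$ gives priority to water. Choosing $\tau\ge1$ asks for a nearly zero gap against all $T\le\tau$. Put $\tau_0=\max\{1,\tau,\varepsilon^2/K\}$ and
$$\tau_j=8^j\tau_0,\quad \Lambda_j=\Lambda(\tau_j),\quad \eta_j=\frac{\Lambda_j}{K\tau_j},\quad \kappa_j=300\,\eta_j\tau_j,\quad \varepsilon_j=2^{-j}\varepsilon.$$
Using $e+8x\le(e+x)^2$ and the definition of $\tau_0$, we have
$$2\Lambda_j\le\Lambda_{j+1}\le4\Lambda_j,\qquad \eta_{j+1}\le\eta_j/2,\qquad \varepsilon\le\Lambda_0\le2\varepsilon+\Lambda(\max\{1,\tau\}).\tag{2}$$

If $\kappa_0>1$, CASCADE minimizes water in every slot when $\tau=0$, and minimizes cost when $\tau\ge1$. Otherwise it runs Algorithm 1 with levels $j=0,\dots,J$, where $J$ is the last index with $\kappa_J\le1$. These levels satisfy
$$\eta_j\le\eta_j\tau_j\le1/300.\tag{3}$$
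Level $j$ has a water stock $W_j$, an intake buffer $S_j$ and, for $j\ge1$, a score $\theta_j$.

---

**Algorithm 1** CASCADE

Set every $S_j=0$. For $j\ge1$, set $W_j=\varepsilon_j$ and $\theta_j=\ln(\eta_j\varepsilon_j)$. Set $(W_0,\delta)=(\varepsilon,0)$ if $\tau=0$, and $(W_0,\delta)=(\Lambda_0,\kappa_0)$ otherwise. In each slot $t$:

1. Compute the supply $b_t=[z_t-\underline w_t-q_t]^++16\Lambda(Q_t)/K+\delta$.
2. Put $u_0=1$ and $u_j=1/(1+e^{-\theta_j})$ for $j\ge1$. Compute
$$\pi_j=\prod_{k=j+1}^J(1-u_k),\qquad \alpha_j=u_j\pi_j,\qquad p_j=\frac{u_j}{e^{\eta_jW_j}-1}.$$
3. Choose $x^j\in\arg\min_{\mathcal X_t}(g_t+p_jw_t)$. Put $c_j=g_t(x^j)$ and $v_j=w_t(x^j)-\underline w_t$. Implement $x_t=\sum_j\alpha_jx^j$.
4. Compute the release $y_j=\min\{S_j+b_t,\ 3/(1+p_j)\}$ and the adjusted cost $L_j=c_j+p_j(v_j-y_j)$.
5. Update
$$S_j\leftarrow e^{-16\eta_j}(S_j+b_t-y_j),\qquad W_j\leftarrow W_j+\alpha_j(y_j-v_j),$$
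$$\theta_j\leftarrow\theta_j+\eta_j\pi_j(L_{j-1}-c_j-\kappa_j)\quad(j\ge1).$$

---

**Algorithm input/output.** With $\pi_{-1}=0$, we have $\alpha_j=\pi_j-\pi_{j-1}$ and $\pi_J=1$. The weights therefore sum to one, so $x_t\in\mathcal X_t$. The algorithm is deterministic, is not given $T$, and solves $O(\log K)$ convex programs per slot.

**Analysis.** Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\varepsilon>0$, every integer $\tau\ge0$ and every input in the model of Section 3.2, CASCADE satisfies the following.*

**a.** *The water excess is bounded by*
$$\mathrm{Exc}\le C\big(\varepsilon+\Lambda_\varepsilon(\tau)+\Lambda_\varepsilon(Q)\big).$$
*If $\tau=0$ and $Q=0$, then $\mathrm{Exc}\le2\varepsilon$.*

**b.** *For every admissible $T$,*
$$\mathrm{Gap}_T\le C\big(\varepsilon+\Lambda_\varepsilon(T)\big).$$
*If also $T\le\tau$, then $\mathrm{Gap}_T\le2\varepsilon$.*

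*Proof.* Suppose first that $\kappa_0>1$, so $K<300\Lambda_0$. Minimizing water gives $\mathrm{Exc}\le Q\le\Lambda(Q)$ and $\mathrm{Gap}_T\le K$. Minimizing cost gives $\mathrm{Exc}\le K$ and $\mathrm{Gap}_T\le0$. All claims then follow from (2).

Assume from now on that $\kappa_0\le1$. We write $W_j(t),S_j(t),\theta_j(t)$ for the states at the start of slot $t$, and omit $t$ where possible. Put $\sigma_j=p_j/(1+p_j)$. Convexity gives
$$g_t(x_t)\le\sum_j\alpha_jc_j,\qquad w_t(x_t)\le\underline w_t+\sum_j\alpha_jv_j.\tag{4}$$

**Step 1: Stocks stay positive and prices move slowly.** Suppose all stocks are positive at the start of a slot. Comparing $x^j$ with a water-minimizing decision gives $c_j+p_jv_j\le1$. Hence $v_j\le\min\{1,1/p_j\}\le2/(1+p_j)$, and
$$|y_j-v_j|\le\frac3{1+p_j},\qquad -3\le L_j\le1,\qquad |L_{j-1}-c_j-\kappa_j|\le5.\tag{5}$$

Drop the index $j$. Let $\psi(W)=1/(e^{\eta W}-1)$, so that $p=u\psi(W)$. The change $\Delta=\alpha(y-v)$ in the stock satisfies
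$$|\Delta|\le\frac{3u}{1+u\psi(W)}\le\frac3{1+\psi(W)}=3(1-e^{-\eta W})\le\frac W2.$$
By induction, the stocks stay positive.

Any $W'$ between $W$ and $W+\Delta$ is at least $W/2$. Concavity of $1-e^{-\eta W}$ therefore gives $1+\psi(W')\le2(1+\psi(W))$. Since $(\ln\psi)'=-\eta(1+\psi)$,
$$|\ln\psi(W')-\ln\psi(W)|\le6\eta.\tag{6}$$

For $j\ge1$, both $\ln u_j$ and $\ln(1-u_j)$ are 1-Lipschitz in $\theta_j$, which moves by at most $5\eta_j$. Also $\sum_{k>j}\eta_k\le\eta_j$, and $\ln\sigma_j$ is 1-Lipschitz in $\ln p_j$. The absolute changes in one slot are thus at most
$$5\eta_j\ \text{ for }\ln\pi_j\text{ and }\ln\alpha_{j+1},\qquad 10\eta_j\ \text{ for }\ln\alpha_j,\qquad 11\eta_j\ \text{ for }\ln p_j\text{ and }\ln\sigma_j.\tag{7}$$

**Step 2: Water excess.** By (7) and the buffer update,
$$\alpha_j(t+1)S_j(t+1)\le\alpha_j(t)\big(S_j(t)+b_t-y_j(t)\big).$$
Summing gives $\sum_t\alpha_jy_j\le\sum_t\alpha_jb_t$. Because $W_j(K)>0$, it follows that
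$$\sum_t\alpha_jv_j\le W_j(0)+\sum_t\alpha_jb_t.$$
The definitions of $q_t$ and $b_t$ give
$$b_t=z_t-\underline w_t+q_{t+1}-q_t+16\Lambda(Q_t)/K+\delta.\tag{8}$$
Sum over levels, and use (4) and $q_K\le\Lambda(Q)$, to obtain
$$\mathrm{Exc}\le W_0(0)+\varepsilon+17\Lambda(Q)+K\delta.$$
The right side is $2\varepsilon+17\Lambda(Q)$ if $\tau=0$, and $\varepsilon+301\Lambda_0+17\Lambda(Q)$ otherwise. With (2), this proves part a.

**Step 3: Adjusted costs compete with the planner.** Fix an admissible $T$ and an optimal plan $x_t^*$. Put $g_t^*=g_t(x_t^*)$ and $v_t^*=w_t(x_t^*)-\underline w_t$. Let $j\le J$ satisfy $\tau_j\ge T$. Let $\phi_t>0$ be any sequence whose logarithm changes by at most $5\eta_j$ per slot. We claim that
$$\sum_t\phi_t(L_j-g_t^*)\le(240\eta_jT-\delta)\sum_t\phi_t\sigma_j+3\sum_{t<T}\phi_t\sigma_j.\tag{9}$$

In this step we drop $j$ and use subscripts for time. Define
$$\gamma=16\eta,\qquad \mu_t=\phi_tp_t,\qquad \nu_t=\phi_t\sigma_t,\qquad d_t=\min\Big\{v_t^*,\frac1{p_t}\Big\}+\frac{\delta}{1+p_t}.$$
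By (7), $\ln\mu_t$ and $\ln\nu_t$ change by at most $\gamma$ per slot. Since $\delta\le1$, we have $0\le d_t\le3/(1+p_t)$. Line 3 gives $c_t+p_tv_t\le\min\{g_t^*+p_tv_t^*,1\}$, and therefore
$$\phi_t(L_t-g_t^*)\le\mu_t(d_t-y_t)-\delta\nu_t.\tag{10}$$

We first eliminate the buffer. Define multipliers backwards in time by $m_K=0$ and
$$m_t=\begin{cases}\mu_t,&S_{t+1}=0,\\ e^{-\gamma}m_{t+1},&S_{t+1}>0.\end{cases}$$
Backward induction gives $0\le m_t\le\mu_t$ and $m_{t+1}\le e^\gamma m_t$.

If $S_{t+1}>0$, then $y_t=3/(1+p_t)\ge d_t$. Hence $\mu_t(d_t-y_t)\le m_t(d_t-y_t)$ in every slot. In both cases of the definition,
$$m_t(b_t-y_t)=m_t(e^\gamma S_{t+1}-S_t)=m_{t+1}S_{t+1}-m_tS_t,$$
and these terms sum to zero. Let $M_h=\min_{t\in I_h}m_t$. Since $b_t\ge0$,
$$\sum_t\mu_t(d_t-y_t)\le\sum_tm_t(d_t-b_t)\le\sum_hM_h\sum_{t\in I_h}(d_t-b_t)+\sum_h\sum_{t\in I_h}(m_t-M_h)d_t.\tag{11}$$
The growth bound on $m_t$ also gives
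$$M_h\ge e^{-\gamma T}m_{(h+1)T}.\tag{12}$$

Consider the first term on the right of (11). By (1), $q_{hT}\le\tau_j$. As $\Lambda(x)/x$ is decreasing, every $t\in I_h$ satisfies
$$16\Lambda(Q_t)/K\ge16\Lambda(q_{hT})/K\ge\gamma q_{hT}.$$
The planner meets its frame budget, and $d_t\le v_t^*+\delta$. Thus (8) gives
$$\sum_{t\in I_h}(d_t-b_t)\le(1-\gamma T)q_{hT}-q_{(h+1)T}\le e^{-\gamma T}q_{hT}-q_{(h+1)T}.$$
By (12), $e^{-\gamma T}M_h\le M_{h-1}$ for $h\ge1$. Since $q_0=0$, the first term telescopes to at most zero.

For the second term, let $\chi_t=m_t/\mu_t\in[0,1]$ for $t<K$, and let $\chi_K=0$. Then $\chi_{t+1}\le e^{2\gamma}\chi_t$. For $t\in I_h$, this and (12) give
$$\chi_{hT}\ge e^{-2\gamma T}\chi_t\ge\chi_t-2\gamma T,\qquad \frac{M_h}{\mu_t}\ge e^{-2\gamma T}\chi_{(h+1)T}\ge\chi_{(h+1)T}-2\gamma T.$$
Put $N_h=\sum_{t\in I_h}\nu_t$. Since $d_t\le3\nu_t/\mu_t$, the second term is at most
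$$3\sum_hN_h\big(\chi_{hT}-\chi_{(h+1)T}+4\gamma T\big).$$
Now $N_{h-1}\ge e^{-\gamma T}N_h$, so summation by parts gives
$$\sum_hN_h(\chi_{hT}-\chi_{(h+1)T})=N_0\chi_0+\sum_{h\ge1}\chi_{hT}(N_h-N_{h-1})\le N_0+\gamma T\sum_hN_h.$$
The second term is therefore at most $3N_0+15\gamma T\sum_t\nu_t$. With (10), this proves (9).

**Step 4: Two potentials.** For level $j$, let
$$F_j(W)=\int_W^\infty\psi(s)\,ds=\eta_j^{-1}\ln(1+\psi(W))\ge0.$$
In the notation of Step 1, $\pi_j(c_j-L_j)=\psi(W)\Delta$. Its absolute value is at most $3\pi_j\sigma_j$, by (5). The mean value theorem gives $F_j(W)-F_j(W+\Delta)=\psi(W')\Delta$. By (3) and (6), $|\psi(W')/\psi(W)-1|\le7\eta_j$. Summing over time,
$$\sum_t\pi_j(c_j-L_j)\le F_j(W_j(0))+21\eta_j\sum_t\pi_j\sigma_j.\tag{13}$$

For $j\ge1$, let $\Phi_j(\theta)=\eta_j^{-1}\ln(1+e^\theta)$. A score increment $\zeta$ has $|\zeta|\le5\eta_j\pi_j\le1$, so
$$\Phi_j(\theta_j+\zeta)-\Phi_j(\theta_j)=\eta_j^{-1}\ln\big(1+u_j(e^\zeta-1)\big)\le\eta_j^{-1}u_j(\zeta+\zeta^2).$$
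Substituting Line 5 and summing gives
$$\sum_t\alpha_j(c_j-L_{j-1}+\kappa_j-25\eta_j)\le\Phi_j(\theta_j(0))-\Phi_j(\theta_j(K)).\tag{14}$$

**Step 5: Levels slower than needed.** If $T>\tau_J$, then $T>\tau$ and
$$\mathrm{Gap}_T\le K<300\Lambda_{J+1}\le1200\Lambda(T),$$
which proves part b. Otherwise let $n$ be the least index with $\tau_n\ge T$.

For $j>n$, the right side of (14) is at most $\Phi_j(\theta_j(0))\le\varepsilon_j$. Add (9) for level $j-1$ with $\phi=\alpha_j$, which is allowed by (7). Since $240\eta_{j-1}T+25\eta_j\le\kappa_j$,
$$\sum_t\alpha_j(c_j-g_t^*)\le\varepsilon_j+3\sum_{t<T}\alpha_j.$$
For $t<T$, (3) gives $\alpha_j(t)\le e^{\theta_j(t)}\le e^{5\eta_jT}\eta_j\varepsilon_j\le2\eta_j\varepsilon_j$. The last term is thus at most $\varepsilon_j/50$, and
$$\sum_{j>n}\sum_t\alpha_j(c_j-g_t^*)\le1.02\,\varepsilon.\tag{15}$$

**Step 6: The remaining levels telescope.** Let $X_j=\sqrt{K\tau_j}/\varepsilon\ge2^j$. Then $1/\eta_j\le\varepsilon X_j$, so $1/(\eta_j\varepsilon_j)\le X_j^2$. Also $\eta_j\Lambda_j=\ln(e+X_j^2)$. Using $W_j(0)\ge\varepsilon_j$ and $\psi(W)\le1/(\eta_jW)$, we get
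$$F_j(W_j(0))\le\eta_j^{-1}\ln\Big(1+\frac1{\eta_j\varepsilon_j}\Big)\le\Lambda_j.\tag{16}$$
For $j\ge1$, the middle expression equals $\Phi_j(\theta_j(0))-\theta_j(0)/\eta_j$. Furthermore,
$$\Phi_j(\theta_j(K))\ge\frac{\theta_j(K)}{\eta_j}=\frac{\theta_j(0)}{\eta_j}+\sum_t\pi_j(L_{j-1}-c_j-\kappa_j).$$
Insert these facts in (14). Since $\kappa_j\ge25\eta_j$, $K\kappa_j=300\Lambda_j$ and $\pi_j-\alpha_j=\pi_{j-1}$,
$$\sum_t\alpha_jc_j\le\sum_t(\pi_jc_j-\pi_{j-1}L_{j-1})+301\Lambda_j.$$
This also holds for $j=0$, with $\pi_{-1}L_{-1}=0$. By (13), (16) and $K\eta_j\le\Lambda_j$,
$$\sum_t\alpha_jc_j\le\sum_t(\pi_jL_j-\pi_{j-1}L_{j-1})+323\Lambda_j.$$

Sum over $j\le n$, using $\sum_{j\le n}\alpha_j=\pi_n$ and $\sum_{j\le n}\Lambda_j\le2\Lambda_n$. Then apply (9) at level $n$ with $\phi=\pi_n$, noting that $T\le\Lambda_n$. This gives
$$\sum_{j\le n}\sum_t\alpha_j(c_j-g_t^*)\le\sum_t\pi_n(L_n-g_t^*)+646\Lambda_n\le889\Lambda_n.$$
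With (4) and (15), $\mathrm{Gap}_T\le889\Lambda_n+1.02\varepsilon$.

If $n\ge1$, then $\Lambda_n\le4\Lambda(T)$. If $n=0$ and $\tau=0$, then $\Lambda_0\le2\varepsilon+\Lambda(T)$. In both cases $T>\tau$, so part b follows.

**Step 7: The case $n=0$ and $\tau\ge1$.** This case includes every $T\le\tau$. The initial price is $p_0(0)=1/(e-1+X_0^2)$, so
$$F_0(W_0(0))\le\frac{p_0(0)}{\eta_0}\le\frac{\varepsilon X_0}{1+X_0^2}\le\frac\varepsilon2.$$
Add (13) and (9) for level $0$, with $\phi=\pi_0=\alpha_0$. The coefficient of $\sum_t\pi_0\sigma_0$ is $21\eta_0+240\eta_0T-\kappa_0\le0$. For $t<T$, (3) and (7) give $\sigma_0(t)\le2p_0(0)$. Hence
$$\sum_t\alpha_0(c_0-g_t^*)\le\frac\varepsilon2+6Tp_0(0)\le0.51\,\varepsilon.$$
Together with (15), this gives $\mathrm{Gap}_T\le2\varepsilon$. ∎

Taking $\tau=0$ and $\varepsilon=\sqrt K$, and using (1), we obtain
$$\max\{\mathrm{Exc},\mathrm{Gap}_T\}=O\big(\sqrt{KT\ln(e+T)}\big)\quad\text{for all admissible }T\text{ simultaneously}.\tag{17}$$

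Taking $\varepsilon=1$ and $\tau=T$, for an admissible $T$, gives a total gap of at most $2$ with excess $O(\sqrt{KT\ln(e+K)})$. The theorem of [1] needs $V$ of order $KT$ to certify a constant gap, and its water bound is then vacuous.

These results concern rates. The constants are not optimized, and with those above Algorithm 1 is invoked only when $K\ge300^2$.

## 4 Performance Evaluation

Our evaluation is analytical. We show that the bounds for WATCH reflect its actual behavior, and then bound what any online algorithm can achieve.

### 4.1 Setup

Two sites serve one unit of load per slot. Energy use equals load, and delay has zero weight. For $P_t,A_t\in[0,1]$, the electricity prices are $(1+P_t)/2$ and $(1-P_t)/2$. The water intensities are $(1-A_t)/2$ and $(1+A_t)/2$. Sending the share $\frac12+x$ to the second site gives
$$g_t(x)=\tfrac12-P_tx,\qquad w_t(x)=\tfrac12+A_tx,\qquad x\in[-\tfrac12,\tfrac12].\tag{18}$$
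We set $z_t=\frac12$. The decision $x=0$ meets every slot's budget, so $Q=0$. We call $\sum_tP_tx_t$ the *saving*.

### 4.2 Results

#### 4.2.1 Performance comparison

Let $T$ be a multiple of $4$ that divides $K$, and let $T\le V\le K$.

With $P_t=1$ and $A_t=\sqrt{V/K}$, the queue of WATCH never exceeds $\sqrt{KV}/2$. WATCH therefore always chooses $x=\frac12$, and its excess is $\sqrt{KV}/2$.

Next take $A_t=1$. In each frame, let $P_t$ run through $(i+\frac12)/(2V)$ for $i=0,\dots,T/2-1$, and then through the same values in reverse. The queue equals $i/2$ on the ascent, where WATCH chooses $\frac12$. It equals $(i+1)/2$ on the descent, where WATCH chooses $-\frac12$. Its saving is zero. The planner can choose $\frac12$ at the upper half of the values and $-\frac12$ at the lower half, saving $T^2/(32V)$ per frame. The gap is thus at least $KT/(32V)$.

In this range, both bounds of [1] are tight for WATCH, so no sharper analysis of it can give (17).

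#### 4.2.2 Cost versus water consumption tradeoff

**Theorem 2.** *Let $T\ge2$ divide $K$, let $B,R>0$, and put $\Gamma=\min\{K,\Lambda_{\min\{B,R\}}(T)\}$. In the model of Section 3.2, the following hold for online algorithms that know $T$.*

**a.** *If $\max\{B,R\}\ge\Gamma$, some deterministic algorithm has $\mathrm{Exc}=O(B)$ and $\mathrm{Gap}_T=O(R)$ on every input for which $T$ is admissible. The implied constants are absolute.*

**b.** *If a possibly randomized algorithm has expected excess at most $B$ and expected gap at most $R$ on every input of the form (18), then $\max\{B,R\}\ge\Gamma/3072$.*

*Proof.* **a.** If $B\ge K$, minimize cost. If $R\ge K$, minimize water. Otherwise $\max\{B,R\}\ge\Lambda_{\min\{B,R\}}(T)$.

When $R\le B$, apply Theorem 1 with $\varepsilon=R$ and $\tau=T$, and use (1).

When $B<R$, change the reference budgets. Set $z_t'=\underline w_t$, except in the last slot of each frame $I_h$, where
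$$z_t'=\underline w_t+\sum_{s\in I_h}(z_s-\underline w_s)\ge\underline w_t.$$
These budgets can be computed online, preserve every frame total, and give $Q=0$. They may exceed $1$, but the proof of Theorem 1 uses $z_t\le1$ only through (1). Apply it with $\varepsilon=B$ and $\tau=0$.

**b.** We use a multiplicative version of the random-walk construction of [4]. Put
$$\rho_0=R/B,\qquad a=|\ln\rho_0|,\qquad \beta=\min\Big\{1,\tfrac14\sqrt{(1+a)/H}\Big\}.$$
Independently at each step, let $\rho_{h+1}=e^\beta\rho_h$ with probability $1/(1+e^\beta)$, and $\rho_{h+1}=e^{-\beta}\rho_h$ otherwise. This is a positive martingale.

The first $k=\lfloor T/2\rfloor$ slots of frame $h$ have ratio $\rho_h$, and the others have ratio $\rho_{h+1}$. A slot with ratio $\rho$ has $A_t=1/(1+\rho)$ and $P_t=f(\rho)$, where $f(\rho)=\rho/(1+\rho)$.

*The online saving.* The current ratio $P_t/A_t$ is the conditional expectation of $\rho_H$ given the algorithm's information. Therefore
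$$\mathbb E\sum_tP_tx_t=\mathbb E\Big[\rho_H\sum_tA_tx_t\Big]=\mathbb E[\rho_H\,\mathrm{Exc}]\le\rho_0B=R,\tag{19}$$
where the inequality follows by conditioning on the input. By the gap guarantee, the planner's expected saving is at most $2R$.

*The planner's saving.* Let $\rho^+>\rho^-$ be the two ratios in frame $h$. Choose $x=\frac12$ in $k$ slots of ratio $\rho^+$, and $x=-\frac{1+\rho^-}{2(1+\rho^+)}$ in $k$ slots of ratio $\rho^-$. Choose $x=0$ elsewhere. This meets the frame budget and saves
$$\tfrac k2(1-e^{-\beta})f(\rho^+)\ge\tfrac14k\beta f(\rho_h).\tag{20}$$

We claim that, for $h\le H$,
$$\mathbb Ef(\rho_h)\ge\tfrac18\min\{1,\rho_0\}.\tag{21}$$
Each increment of $\ln\rho_h$ has mean $-\beta\tanh(\beta/2)$ and variance at most $\beta^2$. Hence
$$\mathbb E|\ln(\rho_h/\rho_0)|\le H\beta^2/2+\sqrt H\beta\le(1+a)/2.$$
By Markov's inequality, $|\ln(\rho_h/\rho_0)|\le1+a$ with probability at least $\frac12$. If $\rho_0\ge1$, this event implies $\rho_h\ge1/e$ and $f(\rho_h)\ge\frac14$, which gives (21).

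If $\rho_0<1$, change measure with density $\rho_h/\rho_0$. This exchanges the two step probabilities, so the same event has probability at least $\frac12$ under the new measure. On that event $\rho_h\le e$. Thus $\mathbb Ef(\rho_h)=\rho_0\widetilde{\mathbb E}[1/(1+\rho_h)]\ge\rho_0/8$, proving (21).

*Combining the bounds.* Since $k\ge T/3$, (20) and (21) give $2R\ge K\beta\min\{1,R/B\}/96$. Equivalently,
$$\max\{B,R\}\ge\frac{K\beta}{192}=\frac1{192}\min\Big\{K,\tfrac14\sqrt{KT(1+a)}\Big\}.\tag{22}$$
In particular, $\max\{B,R\}\ge\sqrt{KT}/768$, so $KT/\min\{B,R\}^2\le768^2e^{2a}$. It follows that
$$\Lambda_{\min\{B,R\}}(T)\le\sqrt{KT(14+2a)}\le4\sqrt{KT(1+a)}.$$
Substituting in (22) completes the proof. ∎

Theorem 2 has two consequences for algorithms that are not given $T$.

• **The logarithm in (17) is necessary.** At $T=1$, (17) requires excess $B=O(\sqrt K)$ on all inputs (18). Since $\Lambda_\varepsilon$ decreases in $\varepsilon$, part b then forces a worst-case gap of $\Omega(\min\{K,\sqrt{KT\ln T}\})$ for every sufficiently large $T$ dividing $K$.

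• **Knowing $T$ gains only a constant when $Q=0$.** On these inputs, CASCADE with $\tau=0$ has excess at most $2\varepsilon$. Let $T\ge2$ divide $K$, with $\sqrt{KT}>6144\,\varepsilon$. By part b, any algorithm with that excess guarantee has worst-case gap at least $\min\{K,\Lambda_{2\varepsilon}(T)\}/3072$. Since $\Lambda_\varepsilon\le\sqrt2\Lambda_{2\varepsilon}$, CASCADE matches this within a constant factor for all such $T$ at once.

## 5 Extension

### 5.1 Nonconvex decisions

Server counts are integers in practice. Suppose the sets are compact and the functions are continuous, but neither need be convex. The proof of Theorem 1 uses convexity only in (4), and the state updates do not depend on the implemented decision.

Let $\omega_j\in\mathbb R^2$ be $(g_t(x^j),w_t(x^j))$ minus the $\alpha$-weighted average of these vectors. Let $E$ be the sum of the vectors $\omega$ selected in earlier slots. Since $\sum_j\alpha_j\omega_j=0$, some $j$ has $\langle E,\omega_j\rangle\le0$. Implement that $x^j$. Then $\|E\|^2$ grows by at most $2$ per slot.

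Each bound of Theorem 1 therefore increases by at most $\sqrt{2K}$. In particular, (17) holds deterministically without convexity.

### 5.2 Capping carbon footprint

Islam et al. also consider a carbon cap alongside the water cap. The guarantee (17) cannot be extended to that setting.

**Theorem 3.** *Let $T\ge3$ divide $K$. Consider two caps, with cost, water and carbon in $[0,1]$, and a planner who meets both budgets in every frame. Suppose an online algorithm has expected excess at most $B$ for each resource, and expected gap at most $R$, whenever both budgets can be met together in every slot. Then*
$$R\ge K/80-16B\sqrt{K/T}.$$

*Proof.* Both reference budgets are $\frac12$. Use the martingale above with $\rho_0=1$ and $\beta=\frac14\sqrt{T/K}$, and put $k=\lfloor T/3\rfloor\ge T/5$.

Frame $h$ starts with $k$ slots of ratio $\rho_h$ and $k$ slots of ratio $\rho_{h+1}$. In these slots, cost is $\frac12$, water is $\frac12+A_tx$, and carbon is $\frac12-P_tx$. In the remaining slots, cost is $\frac12-x$, water is $\frac12$, and carbon is $\frac12+\beta x/2$. The decision $x=0$ always meets both budgets.

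As in (19), the algorithm saves at most $B$ units of carbon in expectation over all slots of the first kind. It can therefore spend at most $2B$ extra units in expectation in the others. Its expected cost saving is at most $4B/\beta=16B\sqrt{K/T}$.

By (20), the planner saves enough carbon in frame $h$ to choose $x=f(\rho_h)/2$ in $k$ of the remaining slots. By (21), its expected total cost saving is at least $Hk/16\ge K/80$. ∎

With two caps, excess $O(\sqrt K)$ thus forces a linear gap once $T$ exceeds a sufficiently large constant.

## 6 Related Work

The lookahead benchmark and its sample-path analysis are due to Neely [2], and [1] applies them to water. Liakopoulos et al. [3] obtain a tradeoff of the same form against fixed decisions that meet budgets over windows.

The closest results are those of Braverman et al. In [4], they obtain regret $\widetilde O(K/\sqrt T+\sqrt{KT})$ for pacing over frames under bandit feedback, with a nearly matching lower bound based on random-walk rewards. Their upper bound uses slowly moving multipliers, as ours does. In [5], they obtain regret $O(D\sqrt{\log F})$ against $F$ experts whose spending stays within $D$ of a plan, when inputs are seen before acting. Both papers assume a null action and a bounded reward-to-consumption ratio, the latter up to an additive residual in [5]. Both take the benchmark's radius as given. The order $\sqrt{KT}$ is therefore not new under such assumptions. Our contributions are to remove them, to cover all $T$ with one algorithm, and to determine the tradeoff including its logarithm. Stradi et al. [6] study stochastic inputs with per-slot spending plans, a setting that our results do not cover.

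For fixed comparators, exponential potentials avoid Slater's condition [7], [8], [9]. The last two papers also subtract a small drift from the queue, which is the role of our $\delta$. The shape of $\Lambda_\varepsilon$ is familiar from asymmetric regret bounds for experts [10], [11], [12]. Chains of two-expert combiners at several time scales appear in [11], [13]. The curve $\psi$ is the exchange rate of Hanson's logarithmic market maker [14]. CASCADE builds on these ideas by tying each price to its level's weight and scoring that level against the adjusted cost of the preceding one. This produces the telescoping in Step 6, where the logarithmic costs of gaining weight and of storing water add rather than multiply.

## 7 Conclusion

For one water cap, a known horizon and bounded inputs, we replaced the tuned $K^{2/3}T^{1/3}$ guarantee of WATCH by $O(\sqrt{KT\ln(e+T)})$ for all admissible $T$ at once. For convex inputs and known $T\ge2$, we determined the cost–water tradeoff up to constant factors. We have not determined whether the term $\Lambda_\varepsilon(Q)$ in the water bound is necessary when $T$ is unknown. Reducing the constants enough for hourly operation also remains open.
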